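# Exact Nash Equilibria of Auto-bidding in Softmax Second-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mou et al. (2025) propose maximizing social welfare over the Nash equilibria of a softmax second-price auction with budgets. They solve the problem by restricting each agent to bids proportional to its values. We ask what the equilibria are without this restriction, and find that generically none of them has that form once impressions outnumber agents. With two agents, each bids in proportion to the *other's* values, and at low temperature the impressions are divided as if they were chores. With $N$ agents and $K$ impressions, we compute the total index of the equilibrium set. Under a mild lower bound on budgets, an equilibrium always exists, and almost every market has at least
$$N^K-(N-1)^K-\mathrm{Surj}(K,N)$$
equilibria, where $\mathrm{Surj}(K,N)$ counts surjections $[K]\to[N]$. This bound is attained for every $N$ and $K$. Finally, in large markets the best equilibrium achieves a $1-2/N$ fraction of the welfare possible without budgets, and this constant is tight.

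## 1 Introduction

An auto-bidding agent spends an advertiser's budget across many auctions. Most equilibrium analyses give the agent one decision variable, a factor that scales all its values into bids. This restriction, *uniform bidding*, is justified in truthful auctions (Aggarwal et al., 2019). The resulting second-price equilibria exist and can be multiple (Conitzer et al., 2022), and selecting the best one is hard (Anagnostides et al., 2026).

Mou et al. (2025) make equilibrium selection the platform's objective. Their *Nash Equilibrium Constrained Bidding* (NCB) problem maximizes welfare over all $NK$ bids, subject to every agent playing a best response. To model noisy allocation, they draw the winner by a softmax and charge a weighted average of the rival bids. They then pass to uniform bids and treat the reduced problem as equivalent to the original.

However, this auction is not truthful at any positive temperature. A bid changes the probability of winning but not the unit price, so an agent can buy probability at a constant marginal cost. This leaves a basic question open: **over which set does NCB actually optimize?**

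We answer this question in three steps.

- **Structure.** In equilibrium, the *prices an agent faces* are proportional to its values wherever it bids. The agent with the strictly highest scaled value never places the highest bid. For almost all values with $K>N$, the original and reduced problems have no feasible point in common (Theorem 3.1). We also describe all low-temperature equilibria of a generic market (Theorems 3.5 and 3.6).
- **Number.** Our main result is the exact minimum number of equilibria in a generic market (Theorem 3.4). It is $2^{K+1}-3$ for three agents and asymptotically $(N-1)^{K+1}$ for fixed $N$. The multiplicity results we know for auto-bidding concern constructed instances. Here exponential multiplicity holds in almost every market with $N\ge3$.
- **Selection.** Nearly any assignment of impressions among $N-2$ agents is an equilibrium outcome (Theorem 3.7). This gives the tight welfare guarantee $1-2/N$ for NCB (Theorem 3.8).

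Appendix A discusses related work and the origins of our tools.

## 2 Preliminaries

There are $N\ge2$ agents and $K\ge1$ impressions. Agent $i$ has budget $B_i>0$, values $v_{i,k}>0$ and bids $b_{i,k}\in[0,\infty)$. A *market* is a pair $(v,B)$, and "almost every" refers to Lebesgue measure. We write $\underline v$ and $V$ for the smallest and largest values, and $B_{\min}$ and $B_{\max}$ for the extreme budgets.

**Auction Mechanism.** Following Mou et al., the winning probability and unit price at temperature $\tau>0$ are
$$p_{i,k}=\frac{e^{b_{i,k}/\tau}}{\sum_j e^{b_{j,k}/\tau}},\qquad m_{i,k}=\frac{\sum_{j\ne i}b_{j,k}e^{b_{j,k}/\tau}}{\sum_{j\ne i}e^{b_{j,k}/\tau}}.$$
The return of agent $i$ is $R_i=\sum_kp_{i,k}v_{i,k}$ and its cost is $C_i=\sum_kp_{i,k}m_{i,k}$. Throughout, $\ell\triangleq\tau\log N$.

**Unilateral Best Response.** An *equilibrium* is a bid profile in which every $b_i$ maximizes $R_i$ subject to $C_i\le B_i$, given $b_{-i}$. The following lemma is proved in Appendix B.

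**Lemma 2.1 (Equilibrium Condition).** *A profile $b$ is an equilibrium if and only if $C_i=B_i$ for all $i$ and there is $\alpha\in(0,\infty)^N$ such that, for all $i,k$,*
$$m_{i,k}\ge\alpha_iv_{i,k},\qquad\text{with equality whenever } b_{i,k}>0.\tag{1}$$

We call $w_{i,k}\triangleq\alpha_iv_{i,k}$ the *paced value*. Uniform bidding would set the bid equal to it, whereas (1) sets the price equal to it.

## 3 Nash Equilibria with Per-Impression Bids

**Problem Formulation.** NCB, which is Eq. (5) of Mou et al., is
$$\max_b\ \sum_iR_i(b)\qquad\text{s.t. } b\text{ is an equilibrium}.\tag{2}$$
Their reduced problem, Eq. (6), ranges over *uniform* profiles $b_{i,k}=\gamma_iv_{i,k}$ in which each agent exhausts its budget or reaches an upper bound on $\gamma_i$.

### 3.1 Bid Reversal

We first compare the two feasible sets. The proof is given in Appendix B.

**Theorem 3.1 (Reversal).**

*(a) In an equilibrium, an agent whose paced value for an impression is strictly largest is not a highest bidder on it.*

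*(b) If $K>N$, then for almost every $v$ and every $B$, no uniform profile is an equilibrium.*

*(c) In a uniform profile with $\gamma_i>0$ and $C_i=B_i$, agent $i$ gains at most $2K\ell/\gamma_i$ by deviating.*

By (c), budget-exhausting solutions of the reduced problem are still approximate equilibria at low temperature. The results below show that they can nevertheless be far from every exact equilibrium.

**Example 3.2.** Mou et al. list two equilibria of a market with $N=3$ and $K=10$. In both, agent 3 bids positively on impressions 3 and 8, which it values at $4.150$ and $0.746$. The rival bids are below $1.52$ on the first and above $2.18$ on the second. Hence $m_{3,3}/v_{3,3}<0.37$ and $m_{3,8}/v_{3,8}>2.9$. Neither profile satisfies (1) at any temperature.

### 3.2 The Number of Equilibria

An agent that bids zero still wins occasionally, and pays up to $\ell/N$ per impression in expectation. We assume that budgets cover this expense.

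**Assumption 3.3 (Affordable Noise).** $B_{\min}>K\ell/N$.

Every market satisfies the assumption at sufficiently low temperature. Define
$$D(N,K)\triangleq N^K-(N-1)^K-\mathrm{Surj}(K,N).$$
This is the number of maps $[K]\to[N]$ that take the value $1$ and are not onto. In particular, it is positive.

**Theorem 3.4 (Existence and Sharp Count).** *Fix $N$, $K$ and $\tau$, and consider the markets satisfying Assumption 3.3.*

*(a) Every such market has an equilibrium.*

*(b) In almost every such market, the number of equilibria is finite, odd and at least $D(N,K)$.*

*(c) On a non-null set of such markets, the number is exactly $D(N,K)$.*

For instance, if $\tau\le0.19$, almost every small perturbation of the market in Example 3.2 has at least $D(3,10)=2045$ equilibria.

Parts (a) and (b) are proved in Appendix C and part (c) in Appendix D. The formula arises as follows. A single impression has degree $1-N$. After adding a small fictitious cost $\eta\alpha_i$ to each agent, the whole system has degree $(1-N)^K$. The fictitious cost creates spurious solutions, of total index $(-1)^K$ for each assignment that leaves some agent empty-handed. Removing them leaves $(-1)^{K+1}D(N,K)$.

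### 3.3 Low-Temperature Analysis

Let $x$ be a fractional allocation, so that each $x_k$ is a probability vector, and let $\alpha\in(0,\infty)^N$. Put
$$T_k=\{i:x_{i,k}>0\},\qquad M_k=\arg\max_i\alpha_iv_{i,k}.$$
We call $(x,\alpha)$ a *limit equilibrium* if $\alpha_i\sum_kx_{i,k}v_{i,k}=B_i$ for all $i$ and each impression is of one of two types:

- *unshared*: $T_k=\{i\}$ and $M_k\ne\{i\}$;
- *shared*: $|T_k|\ge2$ and $T_k\subseteq M_k$.

The next two theorems are proved in Appendix D.

**Theorem 3.5 (Low-Temperature Correspondence).**

*(a) In any market, every sequence of equilibria with $\tau\to0$ has a subsequence along which $(p,\alpha)$ converges to a limit equilibrium.*

*(b) Almost every market has finitely many limit equilibria. For all sufficiently small $\tau$, it has exactly one equilibrium near each of them, and no others.*

For two agents this is a familiar object. In a *competitive equilibrium for chores* (Bogomolnaia et al., 2017), chore $k$ pays a wage $P_k$, each agent earns $B_i$ at the least possible disutility, and all chores are assigned.

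**Theorem 3.6 (Impressions Become Chores).** *Let $N=2$. Every equilibrium satisfies $b_{1,k}=\alpha_2v_{2,k}$ and $b_{2,k}=\alpha_1v_{1,k}$. The limit equilibria are exactly the competitive equilibria for chores with disutilities $v$.*

*Moreover, let Assumption 3.3 hold, and put $\delta=K\ell/2$ and $\bar R_i=\sum_kv_{i,k}$. Every equilibrium $b$ and every budget-exhausting uniform profile $b'$ satisfy*
$$\frac{R_i(b)}{\bar R_i}\le\frac{B_i}{B_1+B_2-\delta},\qquad \frac{R_i(b')}{\bar R_i}\ge\frac{B_i-\delta}{B_1+B_2-\delta}.$$

Up to an error that vanishes with $\tau$, both agents therefore weakly prefer every such uniform profile to every exact equilibrium.

### 3.4 Equilibrium Selection

With more agents, two of them can spend almost their entire budgets on a single impression. Their paced values then become large enough to support nearly any division of the rest. Let $\kappa=\max(V/\underline v,\ B_{\max}/B_{\min})$. The proofs for this section are in Appendix E.

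**Theorem 3.7 (Arbitrary Assignments).** *Let $N\ge3$ and $B_{\min}\ge4\tau\log(16\kappa NK)$. Fix two agents $s,s'$ and an impression $k_0$ minimizing $v_{s,k}$. Let $f$ assign the other impressions to the other agents, giving each at least $4\kappa^2$ impressions. Then there is an equilibrium in which*
$$p_{f(k),k}\ge1-Ne^{-B_{\min}/(4\tau)}\qquad\text{for all }k\ne k_0.$$

Let $\mathrm{OPT}=\sum_k\max_iv_{i,k}$, the optimal welfare when budgets are ignored.

**Theorem 3.8 (Tight Welfare Guarantee).**

*(a) If $N\ge3$, $K\ge5N\kappa^2$ and $B_{\min}\ge4\tau\log(16\kappa NK)$, some equilibrium has welfare at least*
$$(1-2/N)\,\mathrm{OPT}-5N\kappa^2V.$$

*(b) For all integers $N\ge2$ and $L\ge1$ and every $\tau$, there are markets with $\kappa=2^L$, arbitrarily large $K$ and all budgets equal to $10K\ell$, in which every equilibrium has welfare at most*
$$\Big(1-\frac2N+\frac{N+16}{L}\Big)\mathrm{OPT}.$$
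*In the same markets, a budget-exhausting uniform profile has welfare at least $(1-N^{1-5N})\,\mathrm{OPT}$.*

The additive loss in (a) does not grow with $K$, so $1-2/N$ is the exact large-market guarantee for (2). Taking $N=2$ in (b) shows that the reduced problem, with a large enough bound on $\gamma_i$, can overstate the value of NCB by an arbitrary factor.

## 4 Conclusions

The exact equilibria of the softmax auction are governed by prices proportional to values. For three or more agents they are generically exponential in number, and the best of them can lose the contribution of two agents.

The softened price is not the cause. Lemma 2.1 and Theorems 3.4(a,b), 3.7 and 3.8 hold with the same proofs when $m_{i,k}$ is the highest rival bid: take $g(t)=t$ below, and add bid ties to the exceptional hyperplanes in Appendix C. Charging Myerson's (1981) payment instead would make the auction truthful and justify uniform bidding.

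Our results concern pure equilibria with uncapped bids, as in the original NCB formulation. Each best response solves a linear program, so a bid cap does not affect the equilibria strictly below it. We do not classify equilibria at a cap, and we make no claim about which equilibria learning dynamics reach.

## A Related Works

### A.1 Equilibria in Auto-bidding

Second-price pacing equilibria are PPAD-hard to compute (Chen et al., 2024), even at every nontrivial constant tolerance (Liu, 2026). Under return-on-spend constraints, the best equilibrium is NP-hard to approximate within a factor $2-\epsilon$ (Anagnostides et al., 2026). Afiouni and Kroer (2026) study pacing in general mechanisms, including smoothing by bid noise. Filos-Ratsikas et al. (2026) treat first-price pacing as a strategic game. All of these use one factor per agent.

It is known that uniform bidding can be suboptimal in non-truthful auctions, and Liaw et al. (2023) bound the inefficiency of several such auctions with budgets. We know of no earlier analysis of the unrestricted equilibria of the present rule.

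### A.2 Probabilistic Auctions and Chores

Yates (2011) studies two-player contests in which a randomly chosen winner pays, and Bax et al. (2015) study auctions with exponential weights. The profile in which two bidders bid each other's values is a textbook equilibrium of the exact second-price auction (Osborne, 2004). We claim no novelty for the swap with one item and two bidders. Competitive division of chores, and its multiplicity, are due to Bogomolnaia et al. (2017).

### A.3 Index Methods

Counting economic equilibria by their indices goes back to Dierker (1972). Degree theory is standard for complementarity problems (Cottle et al., 1992), and our map $\Psi$ is a normal map in the sense of Robinson (1992). In the classical economic applications the total index is $\pm1$, which gives existence and oddness. The new step here is the computation of an exponentially large total index.

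## B Proofs of Lemma 2.1 and Theorem 3.1

*Proof of Lemma 2.1.* Fix $b_{-i}$. Then $m_{i,k}$ is constant, and $b_{i,k}\mapsto p_{i,k}$ is an increasing bijection from $[0,\infty)$ onto an interval $[p^0_{i,k},1)$.

Suppose $b_i$ is optimal. Every probability can be increased, so the budget binds and every price is positive. Put $\alpha_i=\min_km_{i,k}/v_{i,k}$. If $b_{i,k}>0$ and $m_{i,k}/v_{i,k}>\alpha_i$, moving a little spending from $k$ to a minimizer increases $R_i$. This proves (1).

Conversely, (1) gives $(p'_{i,k}-p_{i,k})(\alpha_iv_{i,k}-m_{i,k})\le0$ for every deviation $p'$. Summing over $k$ gives $\alpha_i(R_i'-R_i)\le C_i'-B_i$, which is at most zero for a feasible deviation. ∎

We drop the index $k$ when discussing one impression. Let $\beta\ge\beta'$ denote its two highest bids.

**Lemma B.1 (Softmax Estimates).**

*(a) $\max_{j\ne i}b_j-\ell\le m_i\le\max_{j\neq i}b_j$, and $\sum_{j\ne i}e^{b_j/\tau}\le Ne^{m_i/\tau}$.*

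*(b) $p_i\le e^{-(\beta-b_i)/\tau}$.*

*(c) $t/(e^{t/\tau}+N-1)\le\ell/N$ for all real $t$. In particular, $p_im_i\le\ell/N$ if $b_i=0$.*

*(d) $t\min(1,Ne^{-t/\tau})\le2\ell$ for all $t\ge0$.*

*Proof.* We have $\tau\log\sum_{j\ne i}e^{b_j/\tau}=m_i+\tau H$, where $H\le\log N$ is the entropy of the weights defining $m_i$. This gives (a). Part (b) is immediate.

For (c), take $\tau=1$ and $t\ge0$. If $N=2$, then $e^t+1\ge2+t+t^2/2\ge3t$, and $1/3<(\log2)/2$. If $N\ge3$, bound the fraction by $t/N$ for $t\le\log N$ and by the decreasing function $te^{-t}$ for $t\ge\log N$. The second claim follows because $b_i=0$ implies $p_i\le1/(e^{m_i/\tau}+N-1)$.

For (d), if $t=\ell+u$ with $u\ge0$, the expression is $(\ell+u)e^{-u/\tau}\le\ell+\tau/e\le2\ell$. The case $t\le\ell$ is clear. ∎

We say that bids $b$ *support* $w\in(0,\infty)^N$ if $m_i\ge w_i$ for all $i$, with equality whenever $b_i>0$. If the bids on every impression support the paced values, Lemma B.1(c) gives
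$$\alpha_iR_i\le C_i\le\alpha_iR_i+K\ell/N.\tag{3}$$

**Lemma B.2 (One Impression).** *Let $b$ support $w$, let $W=\max_jw_j$, and let $i$ be a highest bidder.*

*(a) $0<w_i=m_i\le\beta'\le w_i+\ell$, and $W\le\beta\le W+\ell$.*

*(b) Every $j\ne i$ with $b_j>0$ has $w_j\ge\beta-\ell\ge W-\ell$.*

*(c) Some $j\ne i$ has $w_j\ge w_i$.*

*Proof.* Since $\beta'\ge m_i\ge w_i>0$, both $i$ and a runner-up $h$ bid positively. Thus $w_i=m_i$ and $w_h=m_h$. Every price is at most $\beta$, so $W\le\beta$. Lemma B.1(a) gives (b) and the rest of (a).

For (c), fix the bids other than those of $i$ and $h$. Let $\mu(t)$ be the softmax-weighted average of these bids and one more bid $t$. The derivative $\mu'(t)$ has the sign of $\tau+t-\mu(t)$, which is positive for $t\ge\beta'$. Hence $w_h=\mu(\beta)\ge\mu(\beta')=w_i$. ∎

*Proof of Theorem 3.1.* Part (a) is Lemma B.2(c).

For (b), a uniform equilibrium has some $\gamma_i>0$. Then (1) gives $v_{i,k}=m_{i,k}/\alpha_i$ for all $k$. With the other rows of $v$ fixed, the right-hand side is a smooth function of the $N$ parameters $(\alpha_i,\gamma_{-i})$. Its image in $\mathbb R^K$ is null because $K>N$. Apply Fubini's theorem for each $i$.

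For (c), a feasible deviation satisfies
$$\gamma_i(R_i'-R_i)\le\sum_k(p'_{i,k}-p_{i,k})(b_{i,k}-m_{i,k}).$$
Put $t=|b_{i,k}-m_{i,k}|$. If $b_{i,k}\ge m_{i,k}$, then $1-p_{i,k}\le Ne^{-t/\tau}$ by Lemma B.1(a). Otherwise $p_{i,k}\le e^{-t/\tau}$. By Lemma B.1(d), each summand is at most $2\ell$. ∎

## C Proof of Theorem 3.4(a,b)

We use the Brouwer degree $\deg(F,\Omega)$ of a continuous map whose zero set in the open set $\Omega$ is compact. It is additive over disjoint open sets covering the zeros, multiplicative over products, and invariant under homotopies with compact zero set. A nonzero degree implies a zero. If all zeros are nondegenerate, the degree is the sum of the signs of their Jacobian determinants.

For $z\in\mathbb R^N$, write $z=z^+-z^-$ and define
$$\Psi(z)=m(z^+)-z^-.$$
The map $z\mapsto z^+$ is a bijection from $\Psi^{-1}(w)$ onto the bid vectors supporting $w$. By Lemma B.2, every such $z$ satisfies $\|z\|_\infty\le W+\ell$.

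Let $U_0=\mathbb R^N$ and $U_i=\{z:z_i>z_j\text{ for all }j\ne i\}$. If exactly one rival bids $t>0$, an agent's price is
$$g(t)=\frac{te^{t/\tau}}{e^{t/\tau}+N-2}.$$
This is a bijection of $(0,\infty)$ with $g'>0$ and $t-\ell\le g(t)\le t$.

**Lemma C.1 (Degree of One Impression).** *For every $w\in(0,\infty)^N$, $\deg(\Psi-w,U_0)=1-N$. If $w_i<W-\ell$, then $\Psi-w$ has no zero on $\partial U_i$, and $\deg(\Psi-w,U_i)=-1$.*

*Proof.* At a zero on $\partial U_i$, agent $i$ is a highest bidder and $\beta'=\beta$. This contradicts $\beta'\le w_i+\ell<W\le\beta$.

Both sets of admissible $w$ are path-connected. For the second, raise all coordinates other than $i$ to $W$; the resulting vectors form a convex set. By homotopy invariance, we may therefore assume that the entries of $w$ differ pairwise by more than $\ell$. Let $h$ be the index of the largest.

By Lemma B.2, a supporting vector has exactly two positive bids, those of $h$ and of a highest bidder $j\ne h$. They must be
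$$b_j=g^{-1}(W),\qquad b_h=g^{-1}(w_j).$$
Conversely, for each $j\neq h$ these bids support $w$, since every remaining agent $u$ has $m_u\ge W-\ell>w_u$. Hence there are $N-1$ zeros, one in each $U_j$ with $j\ne h$.

Near the zero in $U_j$ we have $\Psi_j=g(z_h)$ and $\Psi_h=g(z_j)$. Each other $\Psi_u$ is $z_u$ plus a smooth function of $(z_j,z_h)$. The determinant is thus $-g'(z_j)g'(z_h)<0$. ∎

**Lemma C.2 (Coupling the Impressions).** *Let $Q\subset\mathbb R^N$ be a compact box with nonempty interior. For $k$ in a finite set, let $w_k:Q\to(0,\infty)^N$ be continuous and let $f(k)\in\{0,\dots,N\}$. Whenever $f(k)\ne0$, assume $w_{f(k),k}<\max_jw_{j,k}-\ell$ throughout $Q$. Put*
$$Z=\{(z,\theta):\theta\in Q,\ z_k\in U_{f(k)},\ \Psi(z_k)=w_k(\theta)\text{ for all }k\}.$$
*Let $G(z,\theta)\in\mathbb R^N$ be continuous. Suppose that, on $Z$, each $G_i$ is negative on the lower $i$-th face of $Q$ and positive on the upper one. Then the map*
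$$(z,\theta)\mapsto\big((\Psi(z_k)-w_k(\theta))_k,\ G(z,\theta)\big)$$
*has degree $\prod_kd_k$ on $\prod_kU_{f(k)}\times\operatorname{int}Q$, where $d_k=1-N$ if $f(k)=0$ and $d_k=-1$ otherwise.*

*Proof.* The set $Z$ is bounded, and it is closed by Lemma C.1. Let $\theta^0$ be the center of $Q$. Deform $G$ linearly to $\theta-\theta^0$. The sign conditions exclude zeros over $\partial Q$ throughout. Next replace $w_k(\theta)$ by $w_k((1-t)\theta+t\theta^0)$ for $t\in[0,1]$, which leaves the zero set unchanged. The final map is a product, and Lemma C.1 gives its degree. ∎

*Proof of Theorem 3.4(a,b).* For $\eta\ge0$, let $w_k=(\alpha_iv_{i,k})_i$ and define
$$G_i=C_i(z^+)+\eta\alpha_i-B_i,\qquad F_\eta(z,\alpha)=\big((\Psi(z_k)-w_k)_k,\ G\big).$$
By Assumption 3.3 and Lemma B.1(c), every agent has a positive bid in equilibrium, so $b$ determines $\alpha$. By Lemma 2.1, the zeros of $F_0$ with $\alpha>0$ are therefore in bijection with the equilibria.

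**(1) Constants.** Choose $a_0>0$ with $a_0(KV+1)+K\ell/N<B_{\min}$. Put $a_1=2NB_{\max}/\underline v$ and $E=a_1V+\ell$. Choose $a_2$ so large that $a_2\underline v>E$ and
$$Kte^{-(t-E)/\tau}<B_{\min}/2\qquad\text{for all }t\ge a_2\underline v.$$
Finally, put $\eta_0=\min(1,B_{\min}/(2a_2))$ and $a_3=2B_{\max}/\eta_0$. Then $a_0<a_1<a_2<a_3$.

**(2) Signs.** Suppose $0\le\eta\le\eta_0$ and $\Psi(z_k)=w_k$ for all $k$.

- (i) If $\alpha_i\le a_0$, then $G_i<0$ by (3).
- (ii) If $\alpha_i\ge a_1$ and $i$ is a highest bidder somewhere, then $C_i\ge a_1\underline v/N$, so $G_i>0$.
- (iii) Suppose $\max_j\alpha_j\ge a_2$ and each impression $k$ has a highest bidder $f(k)$ with $\alpha_{f(k)}\le a_1$. Lemma B.2 gives $\beta_k'\le E<a_2\underline v\le\beta_k$, so $z_k\in U_{f(k)}$. Every agent $i$ outside the image of $f$ has
$$C_i\le\sum_k\beta_ke^{-(\beta_k-E)/\tau}<B_{\min}/2.$$
For such an agent, $G_i<0$ if $\alpha_i\le a_2$ or $\eta=0$.
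- (iv) If $\eta=\eta_0$ and $\alpha_i\ge a_3$, then $G_i>0$.

**(3) Location of the zeros.** Consider a zero of $F_\eta$ with $\max_j\alpha_j\ge a_2$. By (ii), statement (iii) applies. Agents in the image of $f$ have $\alpha_i\in(a_0,a_1)$, so $f$ is not onto. All remaining agents have $\alpha_i>a_2$, and $\eta>0$.

Consequently, all zeros of $F_0$ lie in $\Omega=\mathbb R^{NK}\times(a_0,a_2)^N$, and no $F_\eta$ with $\eta\le\eta_0$ vanishes on $\partial\Omega$. Thus $\deg(F_0,\Omega)=\deg(F_{\eta_0},\Omega)$.

Every zero of $F_{\eta_0}$ outside $\Omega$ lies in one of the sets
$$\Omega_f=\prod_kU_{f(k)}\times\operatorname{int}Q_f,\qquad f:[K]\to[N]\text{ not onto}.$$
Here the $i$-th side of $Q_f$ is $[a_0,a_1]$ if $i$ is in the image of $f$, and $[a_2,a_3]$ otherwise. These sets are disjoint from each other and from $\Omega$.

**(4) The degree.** By (i), (iv) and Lemma C.2 with all labels $0$, the degree of $F_{\eta_0}$ on $\mathbb R^{NK}\times(a_0,a_3)^N$ is $(1-N)^K$.

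On $Q_f$ we have $w_{f(k),k}\le E-\ell<\max_jw_{j,k}-\ell$, and (i)–(iv) give the required signs on all faces. Lemma C.2 yields $\deg(F_{\eta_0},\Omega_f)=(-1)^K$. By additivity,
$$\deg(F_0,\Omega)=(1-N)^K-(-1)^K\big(N^K-\mathrm{Surj}(K,N)\big)=(-1)^{K+1}D(N,K).$$
This is nonzero, which proves (a).

**(5) Generic markets.** The zeros of $F_0$ are the preimages of $(v,B)$ under
$$\Theta(z,\alpha)=\big((\Psi_i(z_k)/\alpha_i)_{i,k},\ C(z^+)\big).$$
This is a locally Lipschitz map between spaces of equal dimension, and it is smooth off the hyperplanes $z_{i,k}=0$. The image of these hyperplanes is null, and so is the set of critical values, by Sard's theorem. At a zero, the Jacobians of $F_0$ and $\Theta$ differ by a positive row scaling.

Hence, in almost every market, all zeros are nondegenerate. They are finitely many by compactness, and each contributes $\pm1$ to the degree. Their number is therefore at least $D(N,K)$ and has the same parity. Finally, $D(N,K)$ is odd, because $N^K-(N-1)^K$ is odd and $N!$ divides $\mathrm{Surj}(K,N)$. ∎

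## D Proofs of Theorems 3.5, 3.4(c) and 3.6

*Proof of Theorem 3.5(a).* By (3), $\alpha$ is bounded away from zero for small $\tau$. A highest bidder wins with probability at least $1/N$, so its paced value is at most $NB_{\max}$. Hence $\beta_k'\le NB_{\max}+\ell$.

Suppose some $\alpha_j\to\infty$ along a subsequence. Then $j$ is eventually never a highest bidder, and every $\beta_k\to\infty$. This gives $C_j\le\sum_k\beta_ke^{-(\beta_k-\beta_k')/\tau}\to0$, contradicting $C_j=B_j$.

We may thus pass to a limit $(x,\alpha)$. It satisfies the budget equations by (3), and $\beta_k\to W_k\triangleq\max_i\alpha_iv_{i,k}$. If $i\in T_k$, Lemma B.1(b) gives $b_{i,k}\to W_k>0$.

If $|T_k|\ge2$, each $i\in T_k$ therefore has $w_{i,k}=m_{i,k}\to W_k$, so $T_k\subseteq M_k$. If $T_k=\{i\}$, then $i$ is eventually the highest bidder, and Lemma B.2(c) gives $M_k\ne\{i\}$. ∎

*Proof of Theorem 3.5(b).*

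**(1) Genericity.** Consider the bipartite graph with edges $(i,k)$ for $i\in M_k$. A cycle forces a nontrivial monomial identity among the values. Thus, for almost every $v$, the graph is a forest for every $\alpha$.

Fix such a $v$ and a pattern $(T_k,M_k)_k$. The equations $\alpha_iv_{i,k}=W_k$ for $i\in M_k$ are linearly independent in $(\alpha,W)$, as one sees by removing leaves. The triples $(x,\alpha,W)$ with this pattern therefore lie in an affine space of dimension
$$N-\sum_k(|M_k|-|T_k|).$$
The budget vector is a polynomial function of the triple, and $|M_k|\ge|T_k|$ always holds. So for almost every $B$, every limit equilibrium has $|M_k|=|T_k|$ for all $k$.

Fix such a market and a limit equilibrium $(x^*,\alpha^*)$. Each shared impression has $M_k=T_k$. Each unshared impression has $T_k=\{i\}$ and $M_k=\{h\}$ with $h\ne i$.

**(2) Local coordinates.** Let $\tau$ be small, and consider an equilibrium with $(p,\alpha)$ near $(x^*,\alpha^*)$. Its highest bidder on $k$ lies in $T_k$. By Lemmas B.1(b) and B.2, its positive bidders on $k$ are exactly $T_k\cup M_k$.

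On an unshared impression this forces $b_{i,k}=g^{-1}(w_{h,k})$ and $b_{h,k}=g^{-1}(w_{i,k})$. On a shared impression, write the positive bids uniquely as
$$b_{i,k}=P_k+\tau\log y_{i,k},\qquad\sum_{i\in T_k}y_{i,k}=1.$$
Then $(\alpha,P,y)$ is near $(\alpha^*,W^*,x^*)$.

Conversely, take $(\alpha,P,y)$ in a small fixed neighborhood of this point and define bids by these formulas. For small $\tau$, every zero bidder $j$ has $m_{j,k}\ge\beta_k-\ell>w_{j,k}$. The bids form an equilibrium with factors $\alpha$ exactly when
$$m_{i,k}=\alpha_iv_{i,k}\quad(k\text{ shared},\ i\in T_k),\qquad C_i=B_i\quad(i\in[N]).\tag{4}$$
This system has as many equations as unknowns.

**(3) The limiting system.** On a shared impression, put $\varepsilon=(N-|T_k|)e^{-P_k/\tau}$. For $i\in T_k$,
$$p_{i,k}=\frac{y_{i,k}}{1+\varepsilon},\qquad m_{i,k}=\frac{\sum_{j\in T_k\setminus\{i\}}y_{j,k}(P_k+\tau\log y_{j,k})}{1-y_{i,k}+\varepsilon}.$$
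On any impression, agents outside $T_k$ trail the highest bid by a fixed margin. Their probabilities, payments and the first derivatives of both are exponentially small in $1/\tau$. Hence (4) converges in $C^1$ to
$$P_k=\alpha_iv_{i,k},\qquad \sum_{k:T_k=\{i\}}\alpha_iv_{i,k}+\sum_{k\text{ shared}}y_{i,k}P_k=B_i,\tag{5}$$
where $y_{i,k}=0$ for $i\notin T_k$.

**(4) Nondegeneracy.** Let $(\dot\alpha,\dot P,\dot y)$ lie in the kernel of the Jacobian of (5) at the limit equilibrium. Put $u_i=\dot\alpha_i/\alpha_i$ and $q_k=\dot P_k/P_k$. The first equations give $u_i=q_k$ whenever $k$ is shared and $i\in T_k$. The second then give
$$u_iB_i+\sum_{k\text{ shared}}P_k\dot y_{i,k}=0.$$
Multiply by $u_i$ and sum over $i$. Since $\sum_i\dot y_{i,k}=0$, we get $\sum_iu_i^2B_i=0$, so $u=q=0$. The edge weights $P_k\dot y_{i,k}$ now sum to zero at every vertex of a forest, so they vanish too.

Thus each limit equilibrium is a nondegenerate solution of one of finitely many polynomial systems, and there are finitely many of them. By $C^1$ convergence and the inverse function theorem, (4) has exactly one solution near each for small $\tau$. Part (a) excludes any other equilibria. ∎

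*Proof of Theorem 3.4(c).* Put $\sigma=V/\underline v$ and $B'=\sum_{j\ge2}B_j$. Consider the nonempty open set of markets in which $B_1>K\sigma^2B'$ and, for every $j\ge2$, the ratio $v_{j,k}/v_{1,k}$ strictly increases with $k$. We count their limit equilibria.

In any limit equilibrium, $w_{1,k}\ge B_1/(K\sigma)>\sigma B'$ for all $k$. The total spending on a shared impression is $W_k>B'$, so agent 1 is among its owners. An agent $j\ge2$ that owns a whole impression has $w_{j,k}\le\sigma B'<w_{1,k}$ for all $k$, and hence shares nothing.

Set $f(k)=1$ if $1\in T_k$, and otherwise let $f(k)$ be the sole owner of $k$. Let $I=f^{-1}(1)$, which is nonempty, and let $k_0=\min I$. Let $H$ be the set of agents outside the image of $f$.

Whether or not $k_0$ is shared, some $j\ne1$ has $w_{j,k_0}\ge w_{1,k_0}$. This agent lies in $H$, so $f$ is not onto. By the monotone ratios, $w_{j,k}>w_{1,k}$ for all $k>k_0$, so only $k_0$ can be shared. Every agent in $H$ must own something, and therefore $T_{k_0}=\{1\}\cup H$.

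The budget equations now force
$$\alpha_1=\frac{B_1+\sum_{j\in H}B_j}{\sum_{k\in I}v_{1,k}},\qquad \alpha_j=\frac{w_{1,k_0}}{v_{j,k_0}},\qquad x_{j,k_0}=\frac{B_j}{w_{1,k_0}}\quad(j\in H),$$
and $\alpha_j=B_j/\sum_{k:f(k)=j}v_{j,k}$ for the other agents.

Conversely, take any $f$ that takes the value 1 and is not onto, and apply these formulas. Agent 1 keeps a positive share of $k_0$, because $w_{1,k_0}>B'$. Its paced value exceeds those of the other agents in the image of $f$ everywhere, and is below those of $H$ on $I\setminus\{k_0\}$. We thus obtain a limit equilibrium, and there are exactly $D(N,K)$ in total.

By Theorem 3.5(b), almost every market in our open set has exactly $D(N,K)$ equilibria, and satisfies Assumption 3.3, for all small $\tau$. Hence some temperature of the form $1/n$ works for a non-null set of markets. Scaling bids, budgets and temperature together transfers this to any given $\tau$. ∎

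*Proof of Theorem 3.6.* Let $\{i,j\}=\{1,2\}$. By Lemma B.2 all bids are positive, so $b_{j,k}=m_{i,k}=w_{i,k}$ and $\alpha_iR_i=B_i$.

For two agents, the definition of a limit equilibrium says exactly that $x_{i,k}>0$ implies $\alpha_iv_{i,k}=P_k\triangleq\min_h\alpha_hv_{h,k}$, and that $\sum_kP_kx_{i,k}=B_i$. These are the optimality conditions for earning $B_i$ at the least disutility under wages $P$.

In an equilibrium, $p_{j,k}=1/(1+e^{(w_{j,k}-w_{i,k})/\tau})$. Lemma B.1(c) gives
$$B_1+B_2=\sum_k\big[w_{i,k}+p_{j,k}(w_{j,k}-w_{i,k})\big]\le\alpha_i\bar R_i+\delta.$$
Substituting $\alpha_i=B_i/R_i$ proves the first bound.

In a budget-exhausting uniform profile, $B_j=\gamma_i(\bar R_i-R_i)$, and the same estimate gives $B_i\le\gamma_iR_i+\delta$. The second bound follows from $R_i/\bar R_i=\gamma_iR_i/(\gamma_iR_i+B_j)$. ∎

## E Proofs of Theorems 3.7 and 3.8

*Proof of Theorem 3.7.* Put $S=B_s+B_{s'}$ and $\zeta=e^{-S/(8\tau)}$. The hypothesis gives
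$$\zeta\le e^{-B_{\min}/(4\tau)}\le\frac1{16\kappa NK},\qquad \ell<S/8,\qquad S\ge8\tau.$$
Call the agents other than $s,s'$ *ordinary*, and let $r_i=\sum_{k:f(k)=i}v_{i,k}$. We apply Lemma C.2 to the impressions $k\ne k_0$ and the box
$$\alpha_i\in\Big[\frac{B_i}{2r_i},\frac{2B_i}{r_i}\Big]\ \ (i\text{ ordinary}),\qquad P\in\Big[\frac{3S}4,2S\Big],\qquad d\in\Big[-\frac S8,\frac S8\Big].$$
Since $r_i\ge4\kappa^2\underline v$, all ordinary paced values are at most $B_{\min}/2\le S/4$.

**(1) The impression $k_0$.** Let $s$ bid $P+d$, let $s'$ bid $P-d$, and let everyone else bid zero. Define
$$\alpha_s=g(P-d)/v_{s,k_0},\qquad\alpha_{s'}=g(P+d)/v_{s',k_0}.$$
All prices on $k_0$ are at least $5S/8-\ell>S/2$, so these bids support the paced values. By the choice of $k_0$, we have $w_{s,k}\ge S/2$ for every $k$. Hence $w_{f(k),k}\le S/4<\max_jw_{j,k}-\ell$, as Lemma C.2 requires.

**(2) Small payments.** At a point of $Z$, each $k\ne k_0$ has $\beta_k\ge S/2$ and $\beta'_k\le3S/8\le3\beta_k/4$. An agent other than $f(k)$ therefore wins with probability at most $e^{-\beta_k/(4\tau)}\le\zeta$. It pays at most $\beta_ke^{-\beta_k/(4\tau)}\le S\zeta/2$.

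The same two bounds hold for the zero bidders on $k_0$. When $|d|=S/8$, they also hold for the lower bidder of the pair on $k_0$, who wins with probability at most $\zeta^2$ at a price at most $17S/8$. For each agent, these payments total at most $KS\zeta/2\le B_{\min}/16$. Also, $1-N\zeta\ge15/16$.

**(3) Signs.** Define $G$ coordinate by coordinate.

- For ordinary $i$, take $C_i-B_i$. On the lower face, $C_i\le B_i/2+B_{\min}/16<B_i$. On the upper face, $C_i\ge\frac{15}{16}\cdot2B_i>B_i$.
- For $P$, take $C_s+C_{s'}-S$. On the lower face, the joint cost is at most $7S/8+B_{\min}/8<S$. On the upper face, it is at least $\frac{15}{16}\cdot\frac{7S}4>S$.
- For $d$, take $C_s/B_s-C_{s'}/B_{s'}$. On the upper face, this is at least $\frac{15}{32}-\frac1{16}>0$. The lower face is symmetric.

The degree is $(-1)^{K-1}$, so there is a zero. At that zero every budget is exhausted and (1) holds. It is an equilibrium with $p_{f(k),k}\ge1-N\zeta$. ∎

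*Proof of Theorem 3.8(a).* Start from an assignment attaining $\mathrm{OPT}$, and let $s,s'$ be the two agents contributing least. Reassign their impressions to the others, losing at most $(2/N)\mathrm{OPT}$. Set $k_0$ aside, and reserve $\lceil4\kappa^2\rceil\le5\kappa^2$ impressions for each remaining agent. Now apply Theorem 3.7. The further loss, including that from the lottery, is at most
$$V\big(1+5(N-2)\kappa^2+\tfrac1{16}\big)\le5N\kappa^2V.\qquad∎$$

*Proof of Theorem 3.8(b).* For each $i\in[N]$ and $t\in[L]$, create $r$ impressions worth $1$ to agent $i$ and $2^{-t}$ to everyone else. Call them *favorites* of $i$. Then $K=\mathrm{OPT}=NLr$. Give every agent the budget $B=10K\ell$.

In an equilibrium, let $s$ and $s'$ have the largest and second largest factors, and put $a=\alpha_{s'}$. We split the impressions into two classes.

- Suppose $w_{s,k}\ge2\max_{j\ne s}w_{j,k}$, which holds on all favorites of $s$. By Lemma B.2, $s$ is not a highest bidder, $b_{s,k}\le w_{s,k}/2+\ell$ and $\beta_k\ge w_{s,k}$. Hence $p_{s,k}\le Ne^{-w_{s,k}/(2\tau)}$, and Lemma B.1(d) gives $p_{s,k}w_{s,k}\le4\ell$.
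- On every other impression, $w_{s,k}=\alpha_s2^{-t}<2a$. Each level $t$ contains $Nr$ impressions, so these paced values sum to at most $4aNr$.

By (3), $B\le4aNr+5K\ell$, and so $a\ge B/(8Nr)$. Using (3) again, both $R_s$ and $R_{s'}$ are at most $B/a\le8Nr$. Every other agent values the entire supply at no more than $(L+N)r$. The welfare is therefore at most $(N-2)(L+N)r+16Nr$, which gives the stated bound.

Finally, let all agents bid $\gamma v_i$. By symmetry their costs are equal. The common cost is continuous in $\gamma$, is zero at $\gamma=0$ and tends to infinity, so some $\gamma$ exhausts all budgets. Total spending is at most $K\gamma$, whence $\gamma\ge10N\ell$. On each impression, every agent other than the one who favors it wins with probability at most $e^{-\gamma/(2\tau)}\le N^{-5N}$. The welfare is thus at least $(1-N^{1-5N})\,\mathrm{OPT}$. ∎
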